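# Partition-Based Cross-Validation Beyond $\mathbf X^T\mathbf X$ and $\mathbf X^T\mathbf Y$: Which Losses Can Be Cross-Validated at the Cost of One Fit?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least squares can be cross-validated at about the cost of one fit by subtracting each validation partition from sums that are computed once. We determine how far this extends. For ridge-penalized regression with a convex loss of polynomial growth, $N$ samples, and $O(\log N)$ features, we prove a dichotomy. If the loss is a polynomial, all $P$ fold models can be computed to inverse-polynomial accuracy in time nearly linear in $N$. For every other loss, the Strong Exponential Time Hypothesis (SETH) implies that refitting every fold is optimal up to $N^{o(1)}$. For logistic regression, we also identify what decides the cost. With $N^{o(1)}$ features, we give a deterministic algorithm that runs in time $N^{1+o(1)}\min\{P,\kappa\}$, where $\kappa$ is at most the largest odds fitted by the full model, rounded up. It allows any partition, arbitrary leverages, an inverse-polynomial penalty, and centering and scaling within each training partition. Under SETH, its exponent is optimal for every polynomial growth rate of $P$ and $\kappa$.

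## 1 | Introduction

A linear predictor is usually fitted by minimizing a sum of losses over $N$ samples with $K$ features, plus a penalty. In $P$-fold cross-validation, this is repeated $P$ times, each time with one validation partition withheld. The baseline algorithm therefore costs $P$ fits, which is quadratic in $N$ for leave-one-out.

For the squared loss, the factor $P$ is avoidable [1, 2]. Engstrøm and Jensen [3] show that this remains so when centering and scaling are estimated on each training partition. Their idea is to compute sums over the whole data set once and to subtract the contribution of each validation partition. A fold is then charged for the rows that it withholds, and these charges add up to $N$.

For other losses, the standard remedy since Pregibon [4] has been to approximate the fold models. This leaves a basic question unanswered: *for which losses can the fold models themselves be computed, to any requested inverse-polynomial accuracy, at about the cost of one fit?* We know of no superlinear lower bound for this task in a setting where one fit takes nearly linear time.

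We answer the question for convex regression losses of polynomial growth. Subtraction works for polynomials (Proposition 1). Under SETH, no method improves polynomially on the baseline for any other such loss (Proposition 2). This covers the absolute, quantile, Huber, and log-cosh losses.

For logistic regression, we give a finer answer. Algorithm 2 applies the subtraction of [3] to Taylor polynomials, and evaluates exactly those rows on which the polynomials cannot be trusted. Its cost is governed by a number $\kappa$ that is determined by the fitted probabilities of the full model (Propositions 3 and 4). In particular, the cost is almost linear whenever all fitted log-odds are $o(\log N)$ in absolute value. The dependence on $\kappa$ is optimal, even if only the leave-one-out score is wanted (Proposition 5).

**TABLE 1** | Time to compute all fold models with $O(\log N)$ features and bits of precision, up to factors $N^{o(1)}$. The last two lower bounds assume SETH.

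| Model | Upper bound | Lower bound |
|---|---|---|
| Regression, polynomial loss | $N$ | $N$ |
| Regression, any other admissible loss | $NP$ | $NP$ |
| Logistic regression | $N\min\{P,\kappa\}$ | $N\min\{P,\kappa\}$ |

Section 2 reviews earlier work. Sections 3 and 4 prove the two halves of the dichotomy. Section 5 treats logistic regression, Section 6 adds centering and scaling, and Section 7 concludes.

## 2 | Related Work

Exact shortcuts exist for least squares [1–3] and for learners with mergeable summaries [5]. Incremental learners can share work between folds [6]. For convex classifiers, bounds on the fold models allow some refits to be skipped [7], without a worst-case gain.

Approximate cross-validation uses a Newton step [4, 8] or the infinitesimal jackknife [9]. The closest results to Section 5 are the higher-order expansions of Giordano et al. [10] and Wilson et al. [11]. The latter minimize a regularized Taylor polynomial of each fold's objective and obtain error $O(N^{-k})$ at order $k$. The constants depend polynomially on inverse curvature and on derivative bounds. Rubinstein and Hopkins [12] explain why such guarantees can be vacuous for logistic regression with a small penalty, and they determine the error of one Newton step on Gaussian data. Gunn [13] sketches higher derivatives of general training procedures under a stability assumption. Algorithm 2 reaches the requested accuracy on every input. The penalty and the feature scales enter its running time only through their bit length.

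We borrow several tools. Polynomial statistics for logistic regression appear in [14], and combining an expansion with a few exact terms is the principle of multipole methods [15]. Lemma 3 adapts the Lewis weight iteration [16], which was extended to generalized linear models in [17]. The curvature bound in Lemma 4 follows Bach [18].

Backurs et al. [19] prove that a single fit of a kernel machine is hard. In our setting, a single fit is easy. Alman et al. [20] relate the cost of multiplying by a kernel matrix to polynomial approximability. Lemma 1 is a quantitative form of the theorem that nonpolynomial activations are universal [21], and its proof resembles ridgelet reconstruction [22].

## 3 | Cross-Validation With Polynomial Losses

Let $R=\{1,\dots,N\}$ be split into nonempty validation partitions $V_1,\dots,V_P$, and let $T_p=R\setminus V_p$. We write $\|x\|_A=\sqrt{x^TAx}$.

**Definition 1.** An *instance* has rows $(x_i,y_i)\in\mathbb R^K\times\mathbb R$ and positive definite penalty matrices $\Lambda,\Lambda_1,\dots,\Lambda_P$. Its objectives are

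$$F(\theta)=\sum_{i\in R}f_i(\theta)+\tfrac12\|\theta\|_\Lambda^2,\qquad F_p(\theta)=\sum_{i\in T_p}f_i(\theta)+\tfrac12\|\theta\|_{\Lambda_p}^2,$$

with minimizers $\hat\theta$ and $\theta_p$. In *regression with loss $\ell$*, $f_i(\theta)=\ell(x_i^T\theta-y_i)$. The instance is *plain* if all penalty matrices equal the same $\lambda I$.

An instance has *precision* $L\ge10$ if the following hold:

- $N,K\le2^L$.
- The data are multiples of $2^{-L}$ of magnitude at most $2^L$.
- The penalty matrices have $L$-bit rational entries and eigenvalues in $[2^{-L},2^L]$.

To *solve* it is to output every $\theta_p$ with Euclidean error at most $2^{-L}$.

Fold-specific penalties express centering and scaling (Section 6). We write poly for a polynomial in $K$ and $L$.

**Definition 2.** A loss $\ell:\mathbb R\to\mathbb R$ is *admissible* if it is convex, satisfies $|\ell(z)|=O((1+|z|)^r)$ for some $r$, and can be evaluated to $j$ bits in time polynomial in $j$ and the length of $z$.

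The loss is fixed, and constants may depend on it. If $J-\frac12\|\cdot\|_\Lambda^2$ is convex, $\theta'$ minimizes $J$, and $g$ is a subgradient of $J$ at $\theta$, then

$$\|\theta-\theta'\|_\Lambda\le\|g\|_{\Lambda^{-1}}\quad\text{and}\quad\tfrac12\|\theta-\theta'\|_\Lambda^2\le J(\theta)-J(\theta').\tag{1}$$

We also use the ellipsoid method.

**Fact 1** ([23], Section 4.3). *Let $E\subset\mathbb R^K$ be an ellipsoid with a $B$-bit description. Let $J$ be convex and $2^B$-Lipschitz on $E$, and evaluable to $j$ bits in time $A\cdot(KBj)^{O(1)}$. A point of $E$ whose value is within $2^{-B}$ of the minimum can be found deterministically in time $A\cdot(KB)^{O(1)}$.*

By (1), all minimizers have norm $2^{O(L)}$. One fit thus takes time $N\cdot\mathrm{poly}$, and the baseline takes $NP\cdot\mathrm{poly}$.

> **Algorithm 1** Cross-Validation With a Polynomial Loss of Degree $k$
>
> 1. For $0\le j\le k$, expand $A_j(\theta)=\sum_{i\in R}(x_i^T\theta-y_i)^j$ into monomials.
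> 2. For each $p$ and $j$, subtract the terms with $i\in V_p$ from $A_j$ to obtain $A_{p,j}$.
> 3. For each $p$, minimize $F_p$ by Fact 1, evaluating it from the $A_{p,j}$ and $\Lambda_p$.

**Proposition 1.** *For an admissible polynomial loss, Algorithm 1 solves every instance in time $N\cdot\mathrm{poly}$.*

*Proof.* The training loss is a fixed linear combination of the $A_{p,j}$, each of which has at most $(K+1)^k$ monomials. Step 1 costs $N\cdot\mathrm{poly}$. Steps 2 and 3 cost $|V_p|\cdot\mathrm{poly}$ for fold $p$, and $\sum_p|V_p|=N$. By (1), objective accuracy $2^{-3L-1}$ suffices. □

## 4 | Cross-Validation With Any Other Loss

The same subtraction explains why other losses are hard. If a withheld row has almost constant slope, removing it subtracts a linear function from the shared objective. Each fold thereby becomes a separate query to the remaining data.

For $a,b\in\{0,1\}^D$, call $b$ a *partner* of $a$ if $a^Tb=0$. Throughout, SETH refers to bounded-error randomized algorithms.

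**Fact 2** (Williams [24]). *Assume SETH. For every $\delta>0$, there is a $C$ such that no algorithm decides in time $O(n^{2-\delta})$ whether two sets of $n$ vectors in $\{0,1\}^D$, $D=\lceil C\log n\rceil$, contain a pair of partners.*

By cutting the first set into blocks, Fact 2 also excludes time $O(mn^{1-\delta})$ for sets $\mathcal A,\mathcal B$ of sizes $m\le n$. We may assume that no vector is zero, so all-ones vectors can serve as padding. Failure probabilities are reduced by repetition, taking medians of numerical outputs.

In this section, $\ell$ is admissible and not a polynomial, and $\psi$ is its right derivative. Then $\psi$ is nondecreasing and $|\psi(z)|=O((1+|z|)^r)$. For $a\in\mathcal A$ and $0\le s\le D$, let $\nu_a(s)$ count the $b\in\mathcal B$ with $a^Tb=s$. We will recover $\nu_a(0)$ from fold models.

### 4.1 | Correctness

For a power of two $Q$, let $\mathcal G$ be the set of pairs $(t,h)$ of multiples of $1/Q$ in $[-Q,Q)$. For $\zeta\in[0,1]$, let $\Psi$ have rows indexed by $\mathcal G$, columns indexed by $s\in\{0,\dots,D\}$, and entries $\psi(\zeta+t+hs)$.

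**Lemma 1.** *For some $Q=D^{O(1)}$ and every $\zeta\in[0,1]$, the smallest singular value of $\Psi$ is $\Omega(D^{-1/2})$.*

*Proof.* A tempered distribution whose Fourier transform is supported at the origin is a polynomial. Hence there are $\omega_0>0$ and a Schwartz function $\varphi$ with $\int\psi\varphi=1$ and $\hat\varphi=0$ on $(-\omega_0,\omega_0)$. Let $\chi$ be a Schwartz function with $\int\chi=1$ and $\hat\chi$ supported in $(-\omega_0,\omega_0)$.

For an integer $j$, the function $x\mapsto\int\varphi(x-hj)\chi(h)\,dh$ has Fourier transform $\hat\varphi(\omega)\hat\chi(j\omega)$. It therefore equals $\varphi$ if $j=0$ and vanishes otherwise. Integrating it against $\psi$ with $j=s-s'$ and changing variables gives

$$\iint\psi(\zeta+t+hs)\,w_{s'}(t,h)\,dt\,dh=\mathbf 1\{s=s'\},\qquad w_{s'}(t,h)=\varphi(\zeta+t+hs')\chi(h).\tag{2}$$

We now discretize (2). Put $\Delta=1+|t|+|h|$. The first factor is at most $D^{O(1)}\Delta^r$ in magnitude. Since $1+|t|\le2D(1+|\zeta+t+hs'|)(1+|h|)$, both $w_{s'}$ and its gradient are at most $D^{O(1)}\Delta^{-r-4}$.

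The first factor is nondecreasing in $t$ and in $h$. On a unit square, its oscillations over the $Q^2$ grid cells telescope along the diagonals, so they sum to at most $2Q$ times its range. The Riemann sum thus errs by $D^{O(1)}\Delta^{-4}/Q$ on that square. Summing over the squares and adding the integral outside $[-Q,Q)^2$ gives a total error of $D^{O(1)}/Q$.

Choose $Q$ so that this is at most $1/(2D+2)$, and let $\Phi$ have entries $w_{s'}(t,h)/Q^2$. Then $\|\Phi^T\Psi-I\|\le1/2$. The matrix $\Phi$ has $4Q^4(D+1)$ entries of size $O(Q^{-2})$, so $\|\Phi\|=O(\sqrt D)$. The claim follows. □

**Lemma 2.** *Let a partition of $N$ rows into $P$ folds be given, and let $m=\lfloor P/4\rfloor$, $n=\lfloor N/4\rfloor$, and $D=\Theta(\log N)$. With probability at least $3/4$, all $\nu_a$ can be found in time $N\operatorname{polylog}N$ from the solutions of $\operatorname{polylog}N$ plain instances on this partition. These have $K=D+1$ and $L=O(\log N)$.*

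*Proof.* We take $N$ large. Let $\tau\in[N^{-5}/2,N^{-5}]$ and $\Gamma\in[N^{10},2N^{10}]$ be powers of two.

**(a) Avoiding kinks.** Draw $\zeta$ uniformly from the multiples of $\tau$ in $[0,1)$. Fix $(t,h,s)$ and put $z=\zeta+t+hs$. By telescoping, $\psi(z+\tau)-\psi(z-\tau)$ has expectation at most $\tau\operatorname{polylog}N$. By Markov's inequality and a union bound, with probability at least $0.9$,

$$\psi(z+\tau)-\psi(z-\tau)\le N^{-4}\quad\text{for all }(t,h,s).\tag{3}$$

Difference quotients of $\ell$ then give the entries of $\Psi$ to within $2N^{-4}$.

**(b) Finding a constant slope.** After reflecting $\ell$ if necessary, which amounts to negating the data, $\psi(z_0)>0$ for some integer $z_0$. Put $S=N^{11}$ and $z^*=z_0+(2j-1)S$, with $j$ uniform in $\{1,\dots,N^{20}\}$. The total increase of $\ln\psi$ over the $N^{20}$ intervals $[z^*-S,z^*+S]$ is $O(\log N)$. With probability at least $0.9$, therefore, $\psi(z^*+S)\le(1+N^{-19})\psi(z^*-S)$.

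Let $\rho$ be a dyadic approximation of $\ell(z^*+1)-\ell(z^*)$ with error $N^{-20}$. Then $\rho=\Omega(1)$, $\rho\le N^{O(1)}$, and every subgradient of $\ell$ on $(z^*-S,z^*+S)$ equals $\rho(1\pm N^{-18})$.

**(c) The instance for $(t,h)\in\mathcal G$.** Write $\theta=(u,w)\in\mathbb R^D\times\mathbb R$ and set $\lambda=\rho/\Gamma$.

- For each $a\in\mathcal A$, include two rows, $x=(a,0)$ and $x=(-a,0)$, both with $y=-z^*$.
- For each $b\in\mathcal B$, include $x=(hb,1)/\Gamma$ with $y=-\zeta-t$.
- All remaining rows are zero.

Give each row $(a,0)$ one of the $m$ smallest folds, and fill these folds with zero rows. They occupy at most $N/4$ rows, so the other nonzero rows fit into the other folds.

**(d) The fold of $a$.** Consider $\theta^*=(\Gamma a,0)$. The residuals of the rows $(\pm a',0)$ lie within $\Gamma D<S$ of $z^*$. Their subgradients cancel in pairs, except for the unmatched row $(-a,0)$, and so sum to $(-\rho a,0)$ up to an error of $\rho N^{-16}$. The penalty contributes $(\rho a,0)$. The rows from $\mathcal B$ contribute at most $N^2/\Gamma$ in norm. By (1),

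$$\|\theta_p-\theta^*\|\le(\Gamma/\rho)(\rho N^{-16}+N^2/\Gamma)=O(N^2).$$

At $\theta_p=(u,w)$, the residual of row $b$ is thus within $N^{-7}<\tau$ of $\zeta+t+h\,a^Tb$.

Stationarity in $w$ says that $-\rho w$ is a sum, over $b\in\mathcal B$, of subgradients of $\ell$ at these residuals. By (3), $-\rho w$ is within $N^{-3}$ of entry $(t,h)$ of $\Psi\nu_a$. Choose $L=O(\log N)$ large enough to represent the instance and to ensure $\rho2^{-L}\le N^{-3}$.

**(e) Recovery.** After solving all $4Q^4$ instances, we know $\Psi\nu_a$ entrywise to within $2N^{-3}$. By Lemma 1, least squares with our approximation of $\Psi$ recovers $\nu_a$ to within $N^{-3}\operatorname{polylog}N$. Rounding gives $\nu_a$ exactly. □

### 4.2 | Computational Complexity

**Proposition 2.** *Assume SETH, and let $\ell$ be admissible and not a polynomial. For all $0<\delta<\beta\le1$, there is a $C$ such that no algorithm solves plain instances with $P=\lceil N^\beta\rceil$ and $K,L\le C\log N$ in time $O(N^{1+\beta-\delta})$. This holds even for balanced partitions.*

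*Proof.* By Lemma 2, such an algorithm would compute every $\nu_a(0)$ in time $N^{1+\beta-\delta}\operatorname{polylog}N=O(mn^{1-\delta/2})$. This contradicts Fact 2. □

## 5 | Cross-Validation of Logistic Regression

From now on, $y_i=\pm1$, $v_i=y_ix_i$, $\ell(z)=\ln(1+e^{-z})$, and $f_i(\theta)=\ell(v_i^T\theta)$. We call $v_i^T\theta$ the *margin* of row $i$. This loss satisfies $|\ell'|\le1$, $|\ell'''|\le\ell''$, and $\ell''(z)\ge e^{-|z|}/4$.

**Definition 3.** The *fitted odds* of row $i$ are $\exp|v_i^T\hat\theta|$. Let $\kappa$ be the least positive integer such that at most $\kappa$ rows have fitted odds above $\kappa$.

Thus $\kappa$ is at most $N$ and at most the largest fitted odds, rounded up. A few very confident predictions do not inflate it.

**Definition 4.** The *drift* of fold $p$ is the Frobenius norm $\xi_p=\|\Lambda^{-1/2}\Lambda_p\Lambda^{-1/2}-I\|_F$. The *total drift* is $\Xi=\sum_p\min\{1,\xi_p^2\}$.

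The number $\xi_p^2$ is rational, and $\Xi=0$ for plain instances.

One fit to accuracy $2^{-O(L)}$ gives a point $\theta^\circ$, with margins $z_i=v_i^T\theta^\circ$, such that

$$\|\nabla F(\theta^\circ)\|_{\Lambda^{-1}}\le1,\qquad F(\theta^\circ)\le N,\qquad|z_i-v_i^T\hat\theta|\le\tfrac12.\tag{4}$$

The second bound is attainable because $F(0)=N\ln2$.

Let $t\ge0$ be the least integer such that at most $e^t$ rows have $|z_i|>t$. By (4), $t\le\lceil\ln\kappa+\frac12\rceil$. Put $G=\{i:|z_i|\le t\}$ and $\kappa_0=\lceil4e^t\rceil$. Then

$$\kappa_0\le19\kappa,\qquad|R\setminus G|\le\kappa_0,\qquad\ell''(z_i)\ge1/\kappa_0\ \text{ for }i\in G.\tag{5}$$

We confine each fold model to an ellipsoid around $\theta^\circ$ whose size reflects what the fold removes. The *scale* $s_p$ is the least power of two that is at least $10^4(|V_p|+N\xi_p^2)$.

Given a scale $s$ and a matrix $M\succeq\Lambda$, let $E=\{\Delta:\|\Delta\|_M^2\le s\}$. For $i\in G$, define

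$$b_i=\sqrt s\,\|v_i\|_{M^{-1}},\qquad a_i=\text{the least power of two}\ge\max\{1,b_i\},\qquad c_i=b_i^2/a_i.$$

On $E$, the margin of row $i$ moves by at most $b_i$. Define also

$$\mathcal T(M)=\Lambda+\frac1{\kappa_0}\sum_{i\in G}\frac{v_iv_i^T}{a_i}.$$

A fold with $s_p=s$ is *regular* if $V_p\subseteq G$, $\xi_p\le1/100$, and $\sum_{i\in V_p}c_i\le s/100$.

Finally, put $r=\lceil\sqrt{L\log_2(K+1)}\rceil$, $\eta=2^{-r}$, and $k=1+\lceil5L/r\rceil$, so that $\eta^{k-1}\le2^{-5L}$. Let $q_i(\delta)$ be the degree-$k$ Taylor polynomial of $\ell(z_i+\delta)-\ell(z_i)$, with each coefficient rounded to a multiple of $\eta^k$.

> **Algorithm 2** Cross-Validation of Logistic Regression
>
> 1. Compute $\theta^\circ$, $G$, $\kappa_0$, and all $\xi_p^2$ and $s_p$.
> 2. For each scale $s$ of a fold with $\xi_p\le1/100$, perform steps 3–5.
> 3. Start from $M=\Lambda+\kappa_0^{-1}\sum_{i\in G}v_iv_i^T$. While $\det\mathcal T(M)<\frac12\det M$, replace $M$ by $\mathcal T(M)$.
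> 4. Let $U=\{i\in G:b_i\le\eta\}$. Expand $A(\Delta)=\sum_{i\in U}q_i(v_i^T\Delta)$ into monomials.
> 5. For each regular fold of scale $s$, subtract the terms with $i\in V_p\cap U$ from $A$ to obtain $A_p$. Output $\theta^\circ+\Delta$, where $\Delta$ minimizes
> $$\tilde F_p(\Delta)=A_p(\Delta)+\sum_{i\in T_p\setminus U}\ell(z_i+v_i^T\Delta)+\tfrac12\|\theta^\circ+\Delta\|_{\Lambda_p}^2$$
> over $E$ to within $2^{-3L-2}$.
> 6. Refit every fold not handled in step 5.

### 5.1 | Correctness

**Lemma 3.** *Step 3 ends after $O(KL)$ iterations. At that point,*

$$M/2\preceq\mathcal T(M)\preceq M,\qquad M\succeq\Lambda,\qquad\sum_{i\in G}c_i\le\kappa_0Ks.$$

*Proof.* Decreasing $M$ in the semidefinite order can only increase each $a_i$, so $\mathcal T$ is monotone. The first iteration decreases $M$ because $a_i\ge1$. Hence all iterations do, and all iterates dominate $\Lambda$. The initial determinant is at most $2^{O(KL)}\det\Lambda$, which bounds the number of iterations.

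At termination, the eigenvalues of $M^{-1}\mathcal T(M)$ lie in $(0,1]$ and have product at least $1/2$. Each is therefore at least $1/2$. Finally,

$$\sum_{i\in G}c_i=\kappa_0s\operatorname{tr}\big(M^{-1}(\mathcal T(M)-\Lambda)\big)\le\kappa_0sK.\qquad\square$$

If $b_i\le1$, then $c_i=b_i^2$. Otherwise, $c_i\ge b_i/2$. Consequently,

$$b_i\le1+2c_i,\qquad\text{and}\qquad b_i>\eta\ \Rightarrow\ c_i\ge\eta^2.\tag{6}$$

**Lemma 4.** *If fold $p$ is regular, then $\theta_p-\theta^\circ\in E$.*

*Proof.* Let $\|\Delta\|_M^2=s$ and $\delta_i=v_i^T\Delta$. By convexity, it suffices to show that $F_p(\theta^\circ+\Delta)>F_p(\theta^\circ)$.

From $|\ell'''|\le\ell''$, we get $\ell''(z+\delta)\ge e^{-|\delta|}\ell''(z)$. Integrating twice and using $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$ gives, for $i\in G$,

$$\ell(z_i+\delta_i)-\ell(z_i)-\ell'(z_i)\delta_i\ge\frac{\ell''(z_i)\,\delta_i^2}{2+|\delta_i|}\ge\frac{\delta_i^2}{3\kappa_0a_i}.$$

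For $i\notin G$, the left side is nonnegative. By (4) and Lemma 3,

$$F(\theta^\circ+\Delta)-F(\theta^\circ)\ge-\sqrt s+\tfrac13\|\Delta\|_{\mathcal T(M)}^2\ge s/6-s/100.$$

Passing from $F$ to $F_p$ changes this difference in two ways. First, the validation rows are subtracted. By $|\ell'|\le1$ and (6), this costs at most

$$\sum_{i\in V_p}b_i\le|V_p|+2\sum_{i\in V_p}c_i\le s/10^4+s/50.$$

Second, the penalty changes. We have $\|\theta^\circ\|_\Lambda^2\le2N$, $\|\Delta\|_\Lambda^2\le s$, and $N\xi_p^2\le s/10^4$. This therefore costs at most

$$\xi_p\sqrt{2Ns}+\xi_ps/2\le\sqrt2\,s/100+s/200.$$

What remains exceeds $s/6-s/20>0$. □

**Lemma 5.** *For $i\in G$ and $|\delta|\le\eta$, we have $|q_i(\delta)-\ell(z_i+\delta)+\ell(z_i)|\le2\eta^k$ and $q_i''(\delta)\ge0$.*

*Proof.* The function $\ell'(z)=-1/(1+e^z)$ is analytic and bounded by 1 for $|\operatorname{Im}z|\le\pi/2$. By Cauchy's estimate, the $j$th Taylor coefficient of $\ell$ at $z_i$ has magnitude at most $1/j$. Since $\eta\le1/2$, truncation and rounding each change the value by at most $\eta^k$.

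They change the second derivative by at most $(2k+2)\eta^{k-1}$ and $8\eta^{k-1}$, respectively. The sum is at most $(10L+14)2^{-5L}$. By (5), this is less than $\ell''(z_i+\delta)\ge e^{-1/2}/(19N)\ge2^{-L-6}$. □

**Proposition 3.** *Algorithm 2 solves every logistic regression instance.*

*Proof.* Only regular folds need an argument. On $E$, every $i\in U$ has $|v_i^T\Delta|\le\eta$. By Lemma 5, $\tilde F_p$ is convex on $E$, so Fact 1 applies. By the same lemma, $\tilde F_p(\Delta)$ differs from $F_p(\theta^\circ+\Delta)$ by a constant plus an error of at most $2N\eta^k$.

By Lemma 4, the value of $F_p$ at the output exceeds its minimum by at most $4N\eta^k+2^{-3L-2}\le2^{-3L-1}$. By (1), the output is within $2^{-L}$ of $\theta_p$. □

### 5.2 | Computational Complexity

**Proposition 4.** *Algorithm 2 runs in time*

$$N\kappa(1+\Xi)\cdot2^{O(\sqrt{L\log(K+1)})}\cdot\mathrm{poly}.$$

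*In particular, instances with $K,\Xi\le N^{o(1)}$ and $L=O(\log N)$ can be solved in time $N^{1+o(1)}\min\{P,\kappa\}$.*

*Proof.* All stored numbers are rationals with poly bits, since the $b_i$ are accessed only through $b_i^2$. Step 1 costs $N\cdot\mathrm{poly}$. There are $O(\log N)$ scales. For each, steps 3 and 4 cost $N(K+1)^k\cdot\mathrm{poly}$.

By (5), (6), and Lemma 3, $|R\setminus U|\le2\kappa_0Ks/\eta^2$. A regular fold therefore costs

$$\big(|V_p|(K+1)^k+\kappa s_p/\eta^2\big)\cdot\mathrm{poly}.$$

Over the regular folds, $\sum|V_p|\le N$ and $\sum s_p=O(N(1+\Xi))$.

It remains to count the refits. At most $\kappa_0$ folds meet $R\setminus G$, and at most $10^4\Xi$ have $\xi_p>1/100$. The folds are disjoint, so by Lemma 3 at most $100\kappa_0K$ folds per scale have $\sum_{i\in V_p}c_i>s/100$. Step 6 thus costs $N(\kappa+\Xi)\cdot\mathrm{poly}$.

Both $(K+1)^k$ and $\eta^{-2}$ are at most $2^{O(\sqrt{L\log(K+1)})}\cdot\mathrm{poly}$, which proves the bound. For the last claim, run the baseline when $P\le\kappa_0$. □

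### 5.3 | Optimality

The construction of Section 4 used enormous residuals. A lower bound in terms of $\kappa$ needs one in which *every* fitted margin is at most logarithmic.

**Proposition 5.** *Assume SETH. For all $\alpha,\beta\in(0,1]$ and $0<\delta<\min\{\alpha,\beta\}$, there is a $C$ with the following property. On plain instances with $\lambda=1$, $K,L\le C\log N$, $P=\lceil N^\beta\rceil$, and all fitted odds at most $N^\alpha$, neither of the following can be computed in time $O(N^{1+\min\{\alpha,\beta\}-\delta})$:*

1. *All held-out margins $v_i^T\theta_p$, $i\in V_p$, to within 1, even for balanced partitions.*
2. *If $\beta=1$, the leave-one-out score $\sum_p\sum_{i\in V_p}\ell(v_i^T\theta_p)$ to within 1.*

*Proof.* Take $N$ large and set

$$W=\lceil\ln^2N\rceil,\quad H=\lfloor N^\alpha/2\rfloor,\quad\mu=\ln H,\quad n=\lfloor N/W\rfloor,$$
$$m=\lfloor\min\{P,H,n\}/W^4\rfloor,\quad\Gamma=n/(mW).$$

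Consider sets $\mathcal A,\mathcal B$ of sizes $m,n$ in dimension $D=\Theta(\log N)$. We will use

$$D,\mu=O(\sqrt W),\qquad W^3\le\Gamma\le n,\qquad n/H\le\Gamma/W^3,\qquad H\ge W^4.\tag{7}$$

**(a) Isolation.** Following the idea of [25], keep each $b$ with probability $2^{-j}$, for a uniformly random $j\le\lceil\log_2n\rceil+1$. Replace the other vectors by all-ones vectors. If there is a pair of partners, then with probability $\Omega(1/\log N)$ exactly one $b$ that has partners survives. Do the same to $\mathcal A$. No pair is ever created. With $\operatorname{polylog}N$ repetitions, it therefore suffices to distinguish no pair from exactly one pair.

**(b) The instance.** Write $\theta=(c,u)\in\mathbb R\times\mathbb R^{D+1}$. Let $e_a=(a,1)$ and $g_b=(-2b,1)$, so that $g_b^Te_a=1-2a^Tb$. Put

$$f=\frac\Gamma n\sum_ae_a+\frac W{nH}\sum_bg_b,\qquad\text{so that }\|f\|=O(\sqrt D/W).$$

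The nonzero rows are:

- a query $v_a=(-\mu,\Gamma e_a)$ for each $a\in\mathcal A$;
- a test row $v_b=(\mu,Wg_b)$ for each $b\in\mathcal B$;
- $n$ copies of a balancing row $v_0=(-\mu,-f)$;
- $n'=\lceil20n\mu\rceil$ copies of an anchor $(1,0)$.

Give each query one of the $m$ smallest folds, and fill these folds with zero rows. They and the nonzero rows take up $o(N)$ rows in all. The remaining rows are zero.

Let $\pi(z)=-\ell'(z)=1/(1+e^z)$. Use the penalty $\Lambda=\operatorname{diag}(\gamma,\Gamma I)$, where

$$\gamma=n'\pi(1)+n\mu\,\pi(\mu)-(m+n)\mu\,\pi(-\mu)\ge n\mu.$$

The gradient of $F$ at $(1,0)$ vanishes. For $c$, this is the definition of $\gamma$. For $u$, it follows from the definition of $f$ and from $\pi(\mu)=\pi(-\mu)/H$. Hence $\hat\theta=(1,0)$, and all fitted odds are at most $H$.

Replacing each row $v$ by $\Lambda^{-1/2}v$ makes the instance plain with $\lambda=1$ and preserves all margins. By (1), rounding the rows to $O(\log N)$ bits changes the margins at all minimizers by at most $N^{-2}$. We may therefore analyze the unrounded instance in the original coordinates.

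**(c) Locating the fold model of a query.** Let $J_a(\theta)$ be the sum of the penalty, the anchor losses, the balancing losses, and $-\sum_{a'\ne a}v_{a'}^T\theta$. For $d=0$ or $d=v_b$, let $\theta^d$ minimize $J_a(\theta)-d^T\theta$.

At $\theta^*=(1,-e_a)$, the balancing margin is $z=-\mu+f^Te_a=-\mu+o(1)$, so $1-\pi(z)=O(1/H)$. The gradient of $J_a-d^T\theta$ at $\theta^*$ has $u$-component

$$\frac WH\sum_bg_b-n(1-\pi(z))f-d_u,$$

which has norm $O(\Gamma\sqrt D/W^2)$ by (7). Its $c$-component is

$$n\mu\,\pi(\mu)+n\mu\big(\pi(z)-\pi(-\mu)\big)+m\mu\big(1-\pi(-\mu)\big)-\mu-d_c=O(\mu\Gamma/W^3).$$

Its squared $\Lambda^{-1}$-norm is therefore $O(\Gamma D/W^4)$. Since $\Lambda\succeq\Gamma I$, (1) gives $\|\theta^d-\theta^*\|\le1/W$.

Throughout this ball, the margins satisfy:

- at most $-W/2$ for every query, because $e_{a'}^Te_a\ge1$;
- at most $-W/2$ for a test row that is a partner of $a$;
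- at least $W/2$ for every other test row;
- $-\mu+o(1)$ for the balancing rows.

Take $d=v_b$ if $b$ is the unique partner of $a$, and $d=0$ if $a$ has no partner. Since $\ell(z)=-z+\ell(-z)$, the gradient of the true fold objective at $\theta^d$ has norm at most $N^{O(1)}e^{-W/2}$. By (1), the fold model is within $N^{-\omega(1)}$ of $\theta^d$.

**(d) The effect of a partner.** We have $\theta^{v_b}-\theta^0=B^{-1}v_b$, where $B$ is the average Hessian of $J_a$ on the segment between these two points. It has the form

$$B=\Lambda'+\sigma v_0v_0^T,\qquad\Lambda'=\operatorname{diag}(\gamma',\Gamma I),\quad\gamma'\ge\gamma,\quad0\le\sigma=O(n/H).$$

In the norm of $\Lambda'^{-1}$, (7) gives

$$\|v_a\|^2=O(\Gamma D),\qquad\|v_b\|^2=O(W^2D/\Gamma),\qquad\sigma\|v_0\|^2=O(W^{-3}).$$

The Sherman–Morrison formula now yields

$$v_a^TB^{-1}v_b=-\mu^2/\gamma'+Wg_b^Te_a+O(D/W^2)=W+o(1).$$

Thus the held-out margin of $a$ is $v_a^T\theta^0+N^{-\omega(1)}$ if $a$ has no partner. It is larger by $W+o(1)$ if $a$ has exactly one.

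Once $f$ and $\sum_av_a$ are known, $J_a$ can be evaluated in polylogarithmic time. By Fact 1, all the reference values $v_a^T\theta^0$ can be computed in time $N\operatorname{polylog}N$. Comparing them with the reported margins detects the pair. Since $mn\ge N^{1+\min\{\alpha,\beta\}}/\operatorname{polylog}N$, Fact 2 proves the first claim.

**(e) The leave-one-out score.** A zero row contributes $\ln2$. All anchors contribute the same amount, as do all balancing rows, so two refits determine their total.

If a test row is withheld, the gradient at $\hat\theta$ is $\pi(\mu)v_b$. By (1), its margin moves by at most $\pi(\mu)\|v_b\|_{\Lambda^{-1}}^2=O(W^2D/(\Gamma H))=o(1)$. Its loss changes by $O(1/H)$ times this amount. The test rows therefore contribute

$$n\ell(\mu)+O(mW^3D/H^2)=n\ell(\mu)+o(1).$$

By (c), a query contributes minus its held-out margin, up to $N^{-\omega(1)}$. We can thus compute, in time $N\operatorname{polylog}N$ and to within $o(1)$, the score that results if there is no pair. By (d), exactly one pair lowers it by $W+o(1)$. This proves the second claim. □

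## 6 | Centering and Scaling

Suppose that feature 0 is the constant 1 and that no other feature is constant. For $S\subseteq R$, let $m_{S,j}$ and $\sigma_{S,j}^2$ be the mean and variance of feature $j$ over $S$, with divisor $|S|$. As in [3], a zero variance is replaced by 1.

Standardize the features over $S$, penalize the coefficients by $\lambda$, and penalize the intercept by $\lambda_0\in(0,\lambda]$. In the original coordinates, this is the penalty

$$\|\theta\|_{\Lambda_S}^2=\lambda_0\Big(\theta_0+\sum_{j\ge1}m_{S,j}\theta_j\Big)^2+\lambda\sum_{j\ge1}\sigma_{S,j}^2\theta_j^2.$$

Cross-validation without leakage is therefore the instance with $\Lambda=\Lambda_R$ and $\Lambda_p=\Lambda_{T_p}$. Its precision is $O(L)$. The subtraction formulas of [3] give all $\Lambda_p$ in time $N\cdot\mathrm{poly}$, so Proposition 1 applies directly. For logistic regression, we need to bound the drift.

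**Proposition 6.** *For every data set and partition, these penalties satisfy $\Xi=O(K^2)$. Hence the bound $N^{1+o(1)}\min\{P,\kappa\}$ of Proposition 4 also holds with centering and scaling on each training partition.*

*Proof.* At most one fold has $\nu_p=|V_p|/N>1/2$. Each feature is constant on at most two training partitions. Together, such folds contribute $O(K)$ to $\Xi$. For the others, put

$$h_{pj}=\frac{\sum_{i\in V_p}(x_{ij}-m_{R,j})^2}{N\sigma_{R,j}^2},\qquad d_j=\frac{m_{T_p,j}-m_{R,j}}{\sigma_{R,j}},\qquad\rho_j=\frac{\sigma_{T_p,j}^2}{\sigma_{R,j}^2}.$$

For each $j$, the shares $h_{pj}$ sum to at most 1 over these folds. Centered values sum to zero over $R$, so Cauchy–Schwarz on $V_p$ gives

$$d_j^2\le\nu_ph_{pj}/(1-\nu_p)^2\le2h_{pj}.$$

Also, $\rho_j=(1-h_{pj})/(1-\nu_p)-d_j^2$, and hence $|\rho_j-1|\le2\nu_p+4h_{pj}$.

In coordinates $\phi$ in which $\Lambda$ is the identity, the penalty of fold $p$ is

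$$\Big(\phi_0+\sqrt{\lambda_0/\lambda}\sum_{j\ge1}d_j\phi_j\Big)^2+\sum_{j\ge1}\rho_j\phi_j^2.$$

Therefore $\xi_p\le\sqrt2\|d\|+\|d\|^2+\|\rho-\mathbf 1\|$. Since $\|d\|^2\le2K$, this gives $\xi_p^2=O\big(K(\nu_p+\sum_jh_{pj})\big)$. Summing over $p$ proves the claim. □

## 7 | Conclusion

Under SETH, subtracting validation partitions from precomputed sums already achieves all that is possible in the worst case for admissible regression losses. It works for polynomials, and every other loss requires essentially one fit per fold. For logistic regression, the same subtraction reduces the effective number of folds from $P$ to $\min\{P,\kappa\}$, also with centering and scaling, and this exponent cannot be lowered.

These results are asymptotic and concern tall data. The factor $2^{O(\sqrt{L\log(K+1)})}$ is too large for us to claim a practical gain, and we report no benchmarks. The lower bounds need logarithmically many features and high accuracy. They do not prevent estimating a bounded leave-one-out score to a fixed tolerance by sampling folds. The complexity for a constant number of features, and for $K$ comparable to $N$, is not determined here.
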